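# A Counting Proof of the Half-Approximation for Locally-Optimal Assortment Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to sell limited inventories is to decide in advance which assortment each customer type will see at each time period. Fadin and Topaloglu (2026) show that if no change of a single assortment raises the expected revenue of such a policy by more than $\delta$, then the policy earns at least half as much as the best one, less $\delta mT/2$. Here $m$ is the number of customer types and $T$ is the number of time periods. Their proof passes to a continuous relaxation and invokes a result on DR-submodular functions. We prove the same theorem, with the same constants, by counting the sales of one product on one sample path. The only work is to compare the demand for the product with its inventory, which gives three cases of one line each. The proof uses no outside result and does not need the customers to be independent. The same three cases also extend the guarantee to a fluid upper bound on all adaptive policies.

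## 1. Introduction

In dynamic assortment optimization, a seller holds limited inventories of several products and shows a subset of them to each arriving customer. A deterministic inventory-agnostic policy fixes these subsets before selling starts, one for each customer type and time period. Demand for a sold-out product is lost. It is natural to improve such a policy by exchanging one assortment at a time until no exchange helps much. The main theorem of Fadin and Topaloglu (2026), their Theorem 4.1, says that any policy at which this search stops earns essentially half the revenue of the best one. We give a short and self-contained proof of that theorem.

**Technical Contributions:** Our main contribution is the proof. We also record what else it yields.

*Half-Approximation by Counting.* The original proof has four steps. It recasts the search over policies as an optimization problem over polytopes of purchase probabilities. It computes the gradient of the objective and establishes monotonicity and continuous DR-submodularity. It converts local optimality into approximate stationarity. Finally, it bounds the value of a stationary point through an inequality of Hassani et al. (2017). We use none of these steps. An exchange moves the realized demand for a product by at most one unit. So the inventory constraint is irrelevant if demand is below the inventory, and sales do not move if demand is above it. If the two are equal, then all of the exchanges that we consider lose at most the inventory in total. Taking expectations gives the theorem.

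*Consequences of the Count.* Because the argument works on each sample path, it allows arbitrary correlation among the customers. It also shows that the factor of two comes entirely from the event that demand equals inventory exactly. For independent customers, we use this observation to obtain the guarantee against all adaptive policies. If the choice probabilities are also bounded away from one, then every locally-optimal policy is asymptotically optimal as the inventories grow. The proof of the main theorem does not rely on these extensions.

**Related Literature:** The model, Theorem 3.1 and Corollary 3.2 are due to Fadin and Topaloglu (2026), and theirs is the only earlier proof that we know. Summing the local optimality conditions over exchanges toward an optimal solution goes back to Fisher et al. (1978), who obtain a factor of one half for monotone submodular maximization over a matroid. The same device underlies the bound of Vetta (2002) for valid utility games and the smoothness framework of Roughgarden (2015a). Working one resource at a time is also standard in that literature; see Roughgarden (2015a) and Paccagnan and Marden (2018).

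One could adapt this classical argument to the present problem. Doing so requires extending the revenue to objects that offer several assortments to the same customer and checking that the extension is monotone and submodular. One then splits each exchange into an insertion and a deletion and bounds two telescoping sums. Our Lemma 3.3 is a special case of the inequality that this route produces, so we do not claim the inequality as new. Our observation is that the theorem reduces, path by path, to this special case, and that the special case can be checked directly, without the extension, submodularity or telescoping.

Our extensions borrow two ideas from Bayesian games. One is that a pointwise inequality survives correlation; see Roughgarden et al. (2017). The other is to evaluate the benchmark on an independent copy of the randomness; see Syrgkanis (2012) and Roughgarden (2015b). Fujii (2025) gives related factor-of-two bounds for Bayesian games with submodular welfare and independent types. Ma et al. (2021) construct particular static policies that earn half of a linear programming bound or are asymptotically optimal, whereas our statements apply to every local optimum.

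**Organization:** Section 2 sets up the model. Section 3 contains the theorem and its complete proof. Section 4 gives the extensions.

## 2. Model

We adopt the model and notation of Fadin and Topaloglu (2026). The sets of products, customer types and time periods are $\mathcal N=\{1,\ldots,n\}$, $\mathcal J=\{1,\ldots,m\}$ and $\mathcal T=\{1,\ldots,T\}$. Product $i$ sells for $r_i\ge 0$ and starts with an integer inventory $c_i\ge 0$. One customer arrives at each period $t$, and her type is $j$ with probability $\lambda_{jt}$. When shown $S\subseteq\mathcal N$, a customer of type $j$ chooses product $i\in S$ with probability $\phi_{ij}(S)$ and chooses nothing with the remaining probability. Customers at different periods are independent. A choice becomes a sale if the product is still in stock and is lost otherwise. We need no substitutability assumption on the choice probabilities.

A *deterministic policy* $\mu$ is an array of assortments $(S^\mu_{jt}: j\in\mathcal J,\ t\in\mathcal T)$. It shows $S^\mu_{jt}$ to a customer of type $j$ at period $t$, whatever the remaining inventories are. A *sampling-based policy* draws the entries of this array at random, independently of each other and of the customers. We write $\mathsf{rev}(\mu)$ for the total expected revenue of $\mu$ and $\mathsf{opt}^{\sf det}$ for its maximum over deterministic policies. The expected revenue of a sampling-based policy is an average of those of deterministic policies, so $\mathsf{opt}^{\sf det}$ is also the maximum over sampling-based policies.

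## 3. Performance Guarantee for Locally-Optimal Policies

Let $\mathrm M_{jt}(\mu,S)$ be policy $\mu$ with its entry $S^\mu_{jt}$ changed to $S$. A deterministic policy $\mu$ is *locally-optimal with threshold $\delta$* if
$$
\mathsf{rev}(\mathrm M_{jt}(\mu,S))-\mathsf{rev}(\mu)\le\delta\qquad\text{for all } j\in\mathcal J,\ t\in\mathcal T,\ S\subseteq\mathcal N.
$$

**Theorem 3.1 (Guarantee for Local Optima; Fadin and Topaloglu 2026).** *Every policy $\mu$ that is locally-optimal with threshold $\delta$ satisfies*
$$
\mathsf{rev}(\mu)\ \ge\ \frac12\,\mathsf{opt}^{\sf det}-\delta\,\frac{mT}{2}.
$$

The multiplicative form of the guarantee follows as in their paper.

**Corollary 3.2 (Multiplicative Threshold).** *Let $\epsilon>0$. If no single exchange raises the expected revenue of a deterministic policy $\mu$ above $(1+\frac{4\epsilon}{mT})\,\mathsf{rev}(\mu)$, then $\mathsf{rev}(\mu)\ge(\frac12-\epsilon)\,\mathsf{opt}^{\sf det}$.*

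*Proof.* Theorem 3.1 with $\delta=\frac{4\epsilon}{mT}\mathsf{rev}(\mu)$ gives $(1+2\epsilon)\,\mathsf{rev}(\mu)\ge\frac12\mathsf{opt}^{\sf det}$, and $\frac1{1+2\epsilon}\ge1-2\epsilon$. ∎

**Proof of Theorem 3.1:**

We first count sales for one product, and then apply the count on every sample path. In the lemma, think of $x_k$ and $y_k$ as the demands generated by entry $k$ of two policies. The quantity $D$ adds up the changes in sales from exchanging each entry on its own.

**Lemma 3.3 (Counting Sales).** *Let $c\ge0$ be an integer, and let $x_k,y_k\in\{0,1\}$ for $k$ in a finite set. Put $X=\sum_kx_k$ and $Y=\sum_ky_k$. Then*
$$
D:=\sum_k\Big(\min\{c,\,X-x_k+y_k\}-\min\{c,X\}\Big)\ \ge\ \min\{c,Y\}-2\min\{c,X\}.
$$

*Proof.* Each $X-x_k+y_k$ is within one of the integer $X$.

- If $X<c$, then every minimum in $D$ equals its second argument, so $D=Y-X$.
- If $X>c$, then every minimum in $D$ equals $c$, so $D=0$.
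- If $X=c$, then term $k$ is $\min\{0,y_k-x_k\}\ge-x_k$, so $D\ge-c$.

The right side of the claim is at most $Y-X$ in the first case and at most $-c$ in the other two. ∎

*Proof of Theorem 3.1.* We run all policies on the same customers. For each period $t$, draw the type $J_t$ of the customer. Then, for each $S\subseteq\mathcal N$, draw the choice $Z_t(S)$ that she would make from $S$, using the choice probabilities of her type. Under any policy $\eta$, entry $(j,t)$ generates the demand $x^\eta_{ijt}=\mathbf 1(J_t=j,\ Z_t(S^\eta_{jt})=i)$ for product $i$. The total demand is $X_i^\eta=\sum_{j,t}x^\eta_{ijt}$, and it is served until the inventory runs out, so
$$
\mathsf{rev}(\eta)=\sum_{i\in\mathcal N}r_i\,\mathbb E\big\{\min\{c_i,X_i^\eta\}\big\}.\tag{1}
$$

Let $\pi$ be a deterministic policy with $\mathsf{rev}(\pi)=\mathsf{opt}^{\sf det}$. Policy $\mathrm M_{jt}(\mu,S^\pi_{jt})$ agrees with $\pi$ at entry $(j,t)$ and with $\mu$ elsewhere, so its total demand for product $i$ is $X_i^\mu-x^\mu_{ijt}+x^\pi_{ijt}$. Let $D_i$ be the quantity in Lemma 3.3 with $c=c_i$, $k=(j,t)$, $x_k=x^\mu_{ijt}$ and $y_k=x^\pi_{ijt}$. Then
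$$
mT\delta\ \stackrel{(a)}{\ge}\ \sum_{j,t}\Big(\mathsf{rev}(\mathrm M_{jt}(\mu,S^\pi_{jt}))-\mathsf{rev}(\mu)\Big)\ \stackrel{(b)}{=}\ \sum_{i\in\mathcal N}r_i\,\mathbb E\{D_i\}\ \stackrel{(c)}{\ge}\ \mathsf{rev}(\pi)-2\,\mathsf{rev}(\mu),\tag{2}
$$
where $(a)$ is local optimality, $(b)$ is (1), and $(c)$ follows from Lemma 3.3, $r_i\ge0$ and (1). Rearranging gives the theorem. ∎

## 4. Consequences of the Count

The proof of the main theorem is complete. In this section, we draw further conclusions from it.

**Correlated Customers:**

The proof uses nothing about the joint distribution of the types $J_t$ and the choices $Z_t(S)$, except that it does not depend on the policy. Theorem 3.1 therefore holds when types and choices are arbitrarily correlated over time, with $\mathsf{rev}$ and $\mathsf{opt}^{\sf det}$ evaluated under that distribution. In this setting, the expected revenue is no longer determined by the purchase probabilities at each period, which is the starting point of the original proof.

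**Tightness of the Factor:**

The standard bad example for local search shows that the case $X=c$ can cost a factor of two at any inventory level. Take two products, each with unit revenue and inventory $c\ge1$, and let $T=2c$. The first $c$ customers buy either product and prefer product 1. The last $c$ customers buy only product 1. Let $\mu$ offer $\{1\}$ in the first half of the horizon and nothing in the second half, earning $c$.

An exchange in the first half at best moves one sale from product 1 to product 2. An exchange in the second half can only add demand for product 1, which is sold out. Hence $\mu$ is locally-optimal with threshold zero. Yet offering $\{2\}$ in the first half and $\{1\}$ in the second half earns $2c$.

**Comparison with Adaptive Policies:**

We return to independent customers. Maximizing over sampling-based policies $\pi$, define the fluid bound
$$
\mathsf{opt}^{\sf fl}=\max_\pi\ \sum_{i\in\mathcal N}r_i\min\big\{c_i,\mathbb E\{X_i^\pi\}\big\}.
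$$
By a standard argument, this quantity bounds the expected revenue of any policy that adapts its offers to the history. Given such a policy, let $S^\pi_{jt}$ have the distribution of its offer at period $t$ conditional on $J_t=j$, with an arbitrary choice if $\lambda_{jt}=0$. The two policies have the same expected demands, and the expected sales of a product exceed neither its inventory nor its expected demand.

**Proposition 4.1 (Fluid Benchmark).** *Every policy $\mu$ that is locally-optimal with threshold $\delta$ satisfies*
$$
\mathsf{rev}(\mu)+\sum_{i\in\mathcal N}r_i\,c_i\,\mathbb P\{X_i^\mu=c_i\}\ \ge\ \mathsf{opt}^{\sf fl}-mT\delta.
$$
*In particular, $\mathsf{rev}(\mu)\ge\frac12\mathsf{opt}^{\sf fl}-\delta\frac{mT}2$.*

*Proof.* Let $\pi$ attain $\mathsf{opt}^{\sf fl}$, and define $D_i$ as before. Steps $(a)$ and $(b)$ in (2) hold for each realization of the assortments of $\pi$, so averaging gives $\sum_ir_i\,\mathbb E\{D_i\}\le mT\delta$.

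Fix a product and drop its index. Let $x_t$ and $y_t$ be its demands at period $t$ under $\mu$ and $\pi$, with totals $X$ and $Y$. The terms of $D$ with $j\ne J_t$ vanish, so
$$
D=\sum_{t\in\mathcal T}\Big(\min\{c,X-x_t+y_t\}-\min\{c,X\}\Big).
$$
Since $X-x_t$ involves only periods other than $t$, it is independent of $y_t$. Therefore $\mathbb E\{D\}$ is unchanged if we replace $(y_t:t\in\mathcal T)$ with a copy that is independent of $(x_t:t\in\mathcal T)$.

After this replacement, the three cases in the proof of Lemma 3.3 show that $\mathbb E\{D\mid X\}$ equals $\mathbb E\{Y\}-X$ if $X<c$, equals zero if $X>c$, and is at least $-c$ if $X=c$. In every case,
$$
\mathbb E\{D\mid X\}\ \ge\ \min\{c,\mathbb E\{Y\}\}-\min\{c,X\}-c\,\mathbf 1(X=c).
$$
Taking expectations and summing over the products with weights $r_i$ gives the first claim. The second follows from $c\,\mathbf 1(X=c)\le\min\{c,X\}$ and (1). ∎

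The example above has deterministic demand. When choices are noisy and inventories are large, demand rarely equals inventory exactly. The next corollary, proved in Appendix A, quantifies this effect.

**Corollary 4.2 (Asymptotic Optimality).** *Suppose that $c_{\min}=\min_ic_i\ge1$ and that, for some $\gamma\in(0,1]$, we have $\phi_{ij}(S)\le1-\gamma$ for all $i$, $j$ and $S$. Every policy $\mu$ that is locally-optimal with threshold $\delta$ satisfies*
$$
\Big(1+\frac{3}{\sqrt{\gamma\,c_{\min}}}\Big)\,\mathsf{rev}(\mu)\ \ge\ \mathsf{opt}^{\sf fl}-mT\delta.
$$

## References

Fadin, M., H. Topaloglu. 2026. Killing the case for randomization in dynamic assortment optimization. arXiv:2607.00328.

Fisher, M. L., G. L. Nemhauser, L. A. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 73–87.

Fujii, K. 2025. The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655.

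Hassani, H., M. Soltanolkotabi, A. Karbasi. 2017. Gradient methods for submodular maximization. *Advances in Neural Information Processing Systems* 30. arXiv:1708.03949.

Ma, W., D. Simchi-Levi, J. Zhao. 2021. Dynamic pricing (and assortment) under a static calendar. *Management Science* 67(4), 2292–2313.

Paccagnan, D., J. R. Marden. 2018. Utility design for distributed resource allocation, Part II: Applications to submodular, covering, and supermodular problems. arXiv:1807.01343.

Roughgarden, T. 2015a. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62(5), Article 32.

Roughgarden, T. 2015b. The price of anarchy in games of incomplete information. *ACM Transactions on Economics and Computation* 3(1), Article 6.

Roughgarden, T., V. Syrgkanis, É. Tardos. 2017. The price of anarchy in auctions. *Journal of Artificial Intelligence Research* 59, 59–101.

Syrgkanis, V. 2012. Bayesian games and the smoothness framework. Preprint.

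Vetta, A. 2002. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*, 416–425.

## Appendix A: Proof of Corollary 4.2

Fix a product with inventory $c\ge1$. Its demand $X$ under $\mu$ is a sum of independent Bernoulli random variables with parameters $p_t\le1-\gamma$. Thus its mean $\nu$ and variance $\sigma^2$ satisfy $\gamma\nu\le\sigma^2\le\nu$. A product with $\nu=0$ contributes nothing to the sum in Proposition 4.1, so assume that $\nu>0$. By that proposition and (1), it suffices to show that
$$
\rho:=\frac{c\,\mathbb P\{X=c\}}{\mathbb E\{\min\{c,X\}\}}\ \le\ \frac3{\sqrt{\gamma c}}.
$$

Bernoulli's inequality gives $\min\{c,X\}\ge c\,(1-(1-1/c)^X)$, where $0^0=1$. Also,
$$
\mathbb E\{(1-1/c)^X\}=\prod_t(1-p_t/c)\le e^{-\nu/c}\le \frac{c}{c+\nu}.
$$
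Hence $\mathbb E\{\min\{c,X\}\}\ge c\nu/(c+\nu)$, which yields
$$
\rho\le(1+c/\nu)\,\mathbb P\{X=c\}.\tag{3}
$$

First, suppose that $\nu<c/2$. Chebyshev's inequality gives $\mathbb P\{X=c\}\le4\nu/c^2$, so $\rho\le4(\nu+c)/c^2\le6/c$ by (3). Since $\rho\le1$, we get $\rho\le\sqrt\rho\le\sqrt{6/c}\le3/\sqrt{\gamma c}$.

Second, suppose that $\nu\ge c/2$, so that $\sigma^2\ge\gamma c/2$. We use the usual Fourier bound on a point probability. At $\theta\in[-\pi,\pi]$, the characteristic function of a Bernoulli random variable with parameter $p$ has squared modulus
$$
1-4p(1-p)\sin^2(\theta/2)\ \le\ e^{-4p(1-p)\theta^2/\pi^2},
$$
where we use $|\sin(\theta/2)|\ge|\theta|/\pi$. By Fourier inversion,
$$
\mathbb P\{X=c\}\ \le\ \frac1{2\pi}\int_{-\infty}^{\infty}e^{-2\sigma^2\theta^2/\pi^2}\,d\theta\ =\ \sqrt{\frac{\pi}{8\sigma^2}}\ \le\ \frac1{\sqrt{\gamma c}}.
$$
Since $1+c/\nu\le3$, inequality (3) gives $\rho\le3/\sqrt{\gamma c}$. ∎
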